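# A Least-Squares Proof of the Generalization Error Bounds for Two-task Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Chai's lower bound for two-task Gaussian process (GP) regression, including both of its statements on the gap. After the weights on the secondary task are rescaled by the task correlation $\rho$, the error of every linear predictor is exactly a mixture of two single-task errors, in proportions $1-\rho^2$ and $\rho^2$. Minimizing the two errors separately gives the bound, and one further substitution locates the largest gap. The same identity yields the equivalent noise bound and both bounds on the learning curve.

## 1 Introduction

In the multi-task GP model of Bonilla, Chai and Williams [2], observations of a secondary task reduce the error on a primary task. Chai [1] quantified this reduction in terms of the correlation $\rho$ between the tasks; see also the thesis [3]. The central result, Proposition 5 of [1], is that the posterior variance of the primary task satisfies

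$$\sigma_T^2(\rho)\geqslant \rho^2\sigma_T^2(1)+(1-\rho^2)\sigma_T^2(0),$$

together with a bound on the gap and a statement of where the gap is largest. Ashton and Sollich [4] later used learning curve approximations to argue that the bound can be loose for large training sets, and that it does not carry over to many equally correlated tasks. We know of no later proof of it.

We prove all three parts by comparing predictors, using only expansion of squares and Pythagoras' theorem. The proof occupies sections 3.1 and 3.2. It needs no block inversion, matrix inequality, eigendecomposition or derivative. Sections 3.3 and 4 obtain the other principal bounds of [1] from the same identity, and prove the single-task ingredients that [1] imports from [5, 6].

Two earlier ideas are close to ours. The first is classical: a Schur complement is a minimum of quadratic forms, and is therefore concave in the matrix [7]. Applied directly in $\rho$, this gives only the weaker bound with $|\rho|$ in place of $\rho^2$. The second is Chai's interpretation of the lower bound as the error of a random choice between two single-task predictors [1, §3.2], which is offered there as intuition. Our contribution is an exact mixture identity for *every* linear predictor, and its use to control the gap.

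## 2 Preliminaries and problem statement

### 2.1 Two-task model and setup

The primary function $f_T$ and the secondary function $f_S$ are jointly Gaussian with zero mean. Each has covariance function $k$, and their cross-covariance is $\rho k$, where $\rho\in[-1,1]$. We observe $\boldsymbol y_T$ at $n_T$ locations $X_T$ and $\boldsymbol y_S$ at $n_S$ locations $X_S$, with independent Gaussian noise of variance $\sigma_{\rm n}^2>0$. Either set of locations may be empty. Write

$$X=(X_T,X_S),\qquad n=n_T+n_S,\qquad \pi_S=n_S/n,\qquad t=\rho^2.$$

Angle brackets denote expectation over the functions and the noise, and $\|Z\|^2=\langle Z^2\rangle$.

Let $\sigma_T^2(\rho)$ be the posterior variance of $f_T(\boldsymbol x_*)$ at a test location $\boldsymbol x_*$. It equals the least mean squared error of a predictor that is linear in the observations. Indeed, the least-squares residual is uncorrelated with the observations, and so is independent of them by joint Gaussianity.

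All our calculations take place in the single-task model $\rho=1$. Denote its function by $f$, its test value by $f_*=f(\boldsymbol x_*)$, and its noisy observations at $X_T$ and $X_S$ by $\boldsymbol u$ and $\boldsymbol v$. Define the linear spaces of random variables

$$\mathcal U=\{\boldsymbol a^{\rm T}\boldsymbol u:\boldsymbol a\in\mathbb R^{n_T}\},\qquad \mathcal V=\{\boldsymbol b^{\rm T}\boldsymbol v:\boldsymbol b\in\mathbb R^{n_S}\}.$$

Let $\bar f_0$ and $\bar f_1$ be the orthogonal projections of $f_*$ onto $\mathcal U$ and $\mathcal U+\mathcal V$. None of these objects depends on $\rho$. The secondary observations are independent of the primary task when $\rho=0$, so

$$\sigma_T^2(0)=\|f_*-\bar f_0\|^2,\qquad \sigma_T^2(1)=\|f_*-\bar f_1\|^2. \tag{1}$$

**Problem statement** We seek bounds on $\sigma_T^2(\rho)$ and its averages in terms of single-task quantities, for arbitrary $k$, $X$ and $\boldsymbol x_*$.

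### 2.2 Generalization errors and learning curves

Let $p$ be the input density. The generalization error $\epsilon_T(\rho)$ is the average of $\sigma_T^2(\rho)$ over $\boldsymbol x_*\sim p$. The learning curve $\epsilon_T^{\rm avg}(\rho)$ is the average of $\epsilon_T(\rho)$ over training locations drawn independently from $p$, with $n_T$ and $n_S$ fixed.

### 2.3 Eigen-analysis

Only section 4 uses the eigen-expansion of $k$. There, as in [1], we take $k(\boldsymbol x,\boldsymbol x')=\sum_i\kappa_i\phi_i(\boldsymbol x)\phi_i(\boldsymbol x')$, with $\kappa_i>0$, $\sum_i\kappa_i<\infty$ and the $\phi_i$ orthonormal under $p$. Thus $f=\sum_i\xi_i\phi_i$ with independent $\xi_i\sim\mathcal N(0,\kappa_i)$.

## 3 Generalization error

### 3.1 A mixture identity

**Proposition 1.** *For all $\boldsymbol x_*$ and $\rho$,*

$$\sigma_T^2(\rho)=\min_{U\in\mathcal U,\;V\in\mathcal V}\Big\{(1-t)\|f_*-U\|^2+t\|f_*-U-V\|^2\Big\}. \tag{2}$$

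*Proof.* Let $U=\boldsymbol a^{\rm T}\boldsymbol u$ and $V=\boldsymbol b^{\rm T}\boldsymbol v$. Changing the correlation from $1$ to $\rho$ multiplies covariances between the tasks by $\rho$ and leaves covariances within each task unchanged. Hence, at correlation $\rho$, the predictor $\boldsymbol a^{\rm T}\boldsymbol y_T+\rho\,\boldsymbol b^{\rm T}\boldsymbol y_S$ has mean squared error

$$\|f_*-U\|^2-2\rho^2\langle(f_*-U)V\rangle+\rho^2\|V\|^2,$$

which is the expression in braces. If $\rho\ne0$, every linear predictor has this form. If $\rho=0$, the best one does, since it ignores $\boldsymbol y_S$. $\square$

When $X_T=\emptyset$ we have $\mathcal U=\{0\}$, and (2) reads $\sigma_T^2(\rho)=(1-t)k(\boldsymbol x_*,\boldsymbol x_*)+t\sigma_T^2(1)$. This is the degenerate case in [1, Proposition 3].

### 3.2 The lower bound

**Theorem 2** ([1, Proposition 5]). *For any $\boldsymbol x_*$, define the gap*

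$$g(t)=\sigma_T^2(\rho)-\big[(1-t)\sigma_T^2(0)+t\sigma_T^2(1)\big],\qquad t=\rho^2\in[0,1].$$

*Then:*

*(a)* $g(t)\geqslant0$.

*(b)* $g(t)\leqslant t\,[\sigma_T^2(0)-\sigma_T^2(1)]$.

*(c) The gap attains its maximum in $[1/2,1]$. Unless it is identically zero, every maximizer lies there.*

*Proof.* (a) By (1), the first squared norm in (2) is at least $\sigma_T^2(0)$ and the second is at least $\sigma_T^2(1)$.

(b) Take $U=\bar f_0$ and $V=0$ in (2). This gives $\sigma_T^2(\rho)\leqslant\sigma_T^2(0)$, which is the claim.

(c) Pythagoras' theorem, applied to each term of (2), gives

$$g(t)=\min_{U,V}\Big\{(1-t)\|U-\bar f_0\|^2+t\|U+V-\bar f_1\|^2\Big\}.$$

For $0<t<1$, substitute $U=\bar f_0+tW$ with $W\in\mathcal U$, and write $D=\bar f_1-\bar f_0-V$. The expression in braces becomes

$$(1-t)t^2\|W\|^2+t\|tW-D\|^2=t(1-t)\|D\|^2+t^2\|W-D\|^2.$$

Therefore

$$\frac{g(t)}{t(1-t)}=\min_{W\in\mathcal U,\;V\in\mathcal V}\Big\{\|D\|^2+\frac{t}{1-t}\|W-D\|^2\Big\}. \tag{3}$$

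The right side is nondecreasing in $t$, because $t/(1-t)$ is. Together with $g(0)=0$, this gives

$$g(t)\leqslant4t(1-t)\,g(1/2)\qquad\text{for }0\leqslant t<1/2.$$

Here $4t(1-t)<1$, so a positive maximum cannot occur at $t<1/2$. A maximum exists because $g$ is a minimum of affine functions of $t$, and hence upper semicontinuous. $\square$

Averaging part (a) over $\boldsymbol x_*$ gives the bound on the generalization error.

**Corollary 3** ([1, Corollary 6]). $\epsilon_T(\rho)\geqslant\rho^2\epsilon_T(1)+(1-\rho^2)\epsilon_T(0)$.

For comparison, the matrix route to Theorem 2 first inverts the training covariance by blocks. This gives $\sigma_T^2(0)-\sigma_T^2(\rho)=t\,\boldsymbol r^{\rm T}(A-tB)^{-1}\boldsymbol r$, where $A-tB$ is a Schur complement and both $B$ and $\boldsymbol r$ contain a further inverse. Part (a) then uses positivity of the Schur complement and the reversal of matrix order under inversion. Part (c) uses a derivative or an expansion of the inverse. We recall the supplement to [1] as following this route, but we did not have that supplement or the full text of [3] at hand. The proof above needs none of these steps, because it never computes the two-task predictor.

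The proof also shows what the bound depends on: covariances across the two groups of variables must be proportional to $\rho$, and those within each group must stay fixed. Unequal noise variances are therefore allowed. The many-task model in [4] violates the condition, since there the covariances among the secondary tasks also change with $\rho$.

### 3.3 The upper bound via equivalent noise

Let $\rho\neq0$ and $\beta=\rho^{-2}-1$. The expression in braces in (2) equals $\|f_*-U-tV\|^2+t(1-t)\|V\|^2$. Renaming $tV$ as $V$ gives

$$\sigma_T^2(\rho)=\min_{U,V}\big\{\|f_*-U-V\|^2+\beta\|V\|^2\big\}. \tag{4}$$

This is the least-squares form of the correlated noise representation in [1, eq. (12)].

Now let $\tau(s^2)$ be the single-task posterior variance when the noise variance at $X_S$ is changed to $s^2>0$. With $V=\boldsymbol b^{\rm T}\boldsymbol v$,

$$\tau(s^2)=\min_{U,V}\big\{\|f_*-U-V\|^2+(s^2-\sigma_{\rm n}^2)\,\boldsymbol b^{\rm T}\boldsymbol b\big\}. \tag{5}$$

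Write $K$ and $K_{SS}$ for the Gram matrices of $k$ on $X$ and on $X_S\neq\emptyset$, and $\bar\lambda$ for the largest eigenvalue of $K_{SS}$.

**Proposition 4** (cf. [1, Proposition 7]). *Let $\bar s^2=\sigma_{\rm n}^2+\beta(\bar\lambda+\sigma_{\rm n}^2)$. Then $\sigma_T^2(\rho)\leqslant\tau(\bar s^2)$ for all $\boldsymbol x_*$. The constant is tight: for every $K$ with $\bar\lambda>0$, the covariance function can be extended to a test location at which $\tau(s^2)<\sigma_T^2(\rho)$ for all $s^2<\bar s^2$.*

*Proof.* Since $\|V\|^2=\boldsymbol b^{\rm T}(K_{SS}+\sigma_{\rm n}^2I)\boldsymbol b$, the objective in (5) at $\bar s^2$ exceeds the objective in (4) by

$$\beta\,\boldsymbol b^{\rm T}(\bar\lambda I-K_{SS})\boldsymbol b\geqslant0. \tag{6}$$

This proves the bound.

For tightness, let $\boldsymbol e\in\mathbb R^n$ be zero on $X_T$ and a top eigenvector of $K_{SS}$ on $X_S$. Put $N=\operatorname{diag}(\sigma_{\rm n}^2I,\bar s^2I)$ and $\boldsymbol w=N^{-1}K\boldsymbol e$. Adjoin a test location with $f_*=(\boldsymbol w+\boldsymbol e)^{\rm T}f(X)$. Its covariance with the single-task observations is $K(\boldsymbol w+\boldsymbol e)=(K+N)\boldsymbol w$, so the weights $\boldsymbol w$ minimize (5) at $\bar s^2$.

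The secondary block $\boldsymbol b$ of $\boldsymbol w$ is $\bar\lambda/\bar s^2$ times the chosen eigenvector. Thus (6) and its gradient vanish at $\boldsymbol w$, so $\boldsymbol w$ also minimizes the convex objective in (4), with the same value. Since $\boldsymbol b\ne\boldsymbol 0$, lowering $s^2$ strictly lowers the objective in (5) at $\boldsymbol w$. $\square$

Averaging the bound over $\boldsymbol x_*$ gives [1, Corollary 8].

We have taken tightness in the sense of the proof sketch in [1], namely that no smaller noise variance works in general. This cannot be required of each fixed input space. For example, let the space consist of the two points of $X_S$, with $X_T=\emptyset$, $K_{SS}=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $0<t<1$. At neither test location is the optimal $\boldsymbol b$ in (5) a multiple of $(1,1)^{\rm T}$. By (6), the bound is strict at both, so it survives a small decrease of $\bar s^2$.

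## 4 Theoretical bounds on learning curve

### 4.1 Lower bound

**Proposition 5** ([1, Proposition 11]).

$$\epsilon_T^{\rm avg}(\rho)\geqslant\rho^2\sum_i\frac{\sigma_{\rm n}^2\kappa_i}{\sigma_{\rm n}^2+n\kappa_i}+(1-\rho^2)\sum_i\frac{\sigma_{\rm n}^2\kappa_i}{\sigma_{\rm n}^2+(1-\pi_S)n\kappa_i}.$$

*Proof.* We first derive the single-task bound of Opper and Vivarelli [5], by the standard device of revealing all coefficients but one. Given noisy observations $\boldsymbol y$ of $f$ at $\boldsymbol x_1,\dots,\boldsymbol x_m$, Parseval's identity gives the generalization error as $\sum_i\operatorname{Var}(\xi_i\mid\boldsymbol y)$. Revealing every $\xi_j$ with $j\ne i$ cannot increase the $i$th term, and leaves a scalar Gaussian regression. Hence

$$\operatorname{Var}(\xi_i\mid\boldsymbol y)\geqslant\frac{\sigma_{\rm n}^2\kappa_i}{\sigma_{\rm n}^2+\kappa_i\sum_{\ell=1}^m\phi_i(\boldsymbol x_\ell)^2}.$$

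The sum in the denominator has mean $m$ over the locations. By Jensen's inequality, the single-task learning curve is at least $\sum_i\sigma_{\rm n}^2\kappa_i/(\sigma_{\rm n}^2+m\kappa_i)$. Now average Corollary 3 over $X$, and apply this with $m=n$ and $m=n_T$. $\square$

The other two forms of this bound in [1] follow by putting the $i$th terms over a common denominator.

### 4.2 Upper bound

Any choice of $U$ and $V$ in (4) gives an upper bound. Following Ferrari Trecate, Williams and Opper [6], we use a predictor built from finitely many eigenfunctions.

**Proposition 6** ([1, Proposition 13]). *For $\rho\neq0$ and $n\geqslant1$, let*

$$q_i=\sigma_{\rm n}^2+\int k(\boldsymbol x,\boldsymbol x)\phi_i(\boldsymbol x)^2p(\boldsymbol x)\,\mathrm d\boldsymbol x,\qquad c_i=(1+\beta\pi_S^2)n\kappa_i+(1+\beta\pi_S)(q_i-\kappa_i).$$

*Then $\epsilon_T^{\rm avg}(\rho)\leqslant\sum_i\kappa_i-n\sum_i\kappa_i^2/c_i$, where a term with $c_i=\infty$ is zero.*

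*Proof.* Let $\boldsymbol y=(\boldsymbol u,\boldsymbol v)$ and $Z_i=\sum_{\ell=1}^n\phi_i(\boldsymbol x_\ell)y_\ell$. Split $Z_i=U_i+V_i$ into its sums over $X_T$ and $X_S$. Let $J$ be a finite set of indices with $c_i<\infty$. For constants $\alpha_i$, choose in (4)

$$U=\sum_{i\in J}\alpha_i\phi_i(\boldsymbol x_*)U_i,\qquad V=\sum_{i\in J}\alpha_i\phi_i(\boldsymbol x_*)V_i.$$

Average over $\boldsymbol x_*$. Orthonormality and the eigenvalue equation give

$$\epsilon_T(\rho)\leqslant\sum_i\kappa_i+\sum_{i\in J}\Big[\alpha_i^2\big(\|Z_i\|^2+\beta\|V_i\|^2\big)-2\alpha_i\kappa_i\sum_{\ell=1}^n\phi_i(\boldsymbol x_\ell)^2\Big]. \tag{7}$$

Next average over $X$. In the expansions of $\|Z_i\|^2$ and $\|V_i\|^2$, each diagonal term has mean $q_i$ and each off-diagonal term has mean $\kappa_i$. So $\|Z_i\|^2+\beta\|V_i\|^2$ has mean

$$nq_i+n(n-1)\kappa_i+\beta\big[n_Sq_i+n_S(n_S-1)\kappa_i\big]=nc_i>0.$$

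The $i$th bracket in (7) therefore has mean $n(\alpha_i^2c_i-2\alpha_i\kappa_i)$. Take $\alpha_i=\kappa_i/c_i$ and let $J$ exhaust the admissible indices. $\square$

At $\rho=0$, the bound is interpreted in [1] as the mean prior variance $\sum_i\kappa_i$, which is the error of predicting zero.

The same argument proves the general-noise statement [1, Theorem 12]. If the noise is independent of $f$ and the observations have covariance matrix $H$, then the coefficient of $\alpha_i^2$ in (7) is $\sum_{\ell,\ell'}\phi_i(\boldsymbol x_\ell)H_{\ell\ell'}\phi_i(\boldsymbol x_{\ell'})$. Its mean is the definition of $nc_i$ in that statement, and the remaining steps are unchanged.

**Conclusions** Identity (2) expresses two-task regression as a mixture of two single-task least-squares problems that must share their weights on the primary data. Chai's lower bound results from dropping this requirement. The gap is the cost of sharing the weights, and (3) shows that it peaks at $\rho^2\geqslant1/2$. The upper bounds follow by inserting particular predictors into the same identity.
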